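# $L_p$-Network Symmetric Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A density that depends on its argument only through a positively homogeneous function $f$ can be normalized as soon as the volume of $\{f\le1\}$ is known. Sinz and Bethge computed this volume when $f$ is a cascade of $L_p$-norms arranged in a tree. We remove the tree assumption and admit every weighted acyclic network of $L_p$-norms with exponents $0<p<\infty$, which includes mixed norms with overlapping groups. The volume is an integral of a product of Gamma functions over the flows in the network. The dimension of this integral is the number $c$ of independent cycles, and $c=0$ gives the formula for trees. A single flow and a determinant give the volume up to a factor $e^{O(c)}$, uniformly in the dimension, the weights and the exponents. For networks of bounded treewidth we obtain an exact sampler and a deterministic normalization algorithm whose cost is polynomial in the number of digits. We also show that this is as far as tractability extends. Unless $\mathrm P=\mathrm{NP}$, a minor-closed class of graphs admits such a normalization algorithm only if its treewidth is bounded. Under the Exponential Time Hypothesis, the exponent of our running time has the optimal order.

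## 1. Introduction

Comparing probabilistic models by their likelihood, or learning the hyperparameters of a prior, requires normalized densities. For the $\nu$-spherical distributions of Fernández et al. (1995), whose contours are the level sets of a positively homogeneous function $\nu$, this amounts to knowing the volume of $\{\nu\le1\}$. The general theory (Kamiya et al., 2008; Nolan, 2016) leaves that volume as an $(n-1)$-dimensional integral.

For $L_p$-norms the integral was evaluated by Dirichlet, and Gupta and Song (1997) studied the resulting distributions. Sinz and Bethge (2010, Proposition 2) evaluated it for $L_p$-nested functions, in which $L_p$-norms are composed along a tree. Later exact results concern two-level mixed norms (Kempka and Vybíral, 2017), Lorentz norms (Doležalová and Vybíral, 2020) and intrinsic volumes of weighted $L_p$-balls (Kabluchko et al., 2026). They do not cover general overlapping groups. Such groups are the basis of the hierarchical and structured penalties of Zhao et al. (2009) and Jenatton et al. (2011). For convex penalties the volume can be estimated by Monte Carlo methods (Dyer et al., 1991), but the cost grows exponentially with the number of correct digits.

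In this paper, a coordinate or an intermediate norm may enter any number of other norms. We call the resulting functions *$L_p$-network functions*. Our main result is an exact volume formula for all of them. In the tree formula, the Gamma functions are evaluated at the numbers of leaves below the nodes. These numbers form the unique flow that carries one unit from the root to each leaf. A network has many such flows, and we show that one has to integrate over their complexification. The formula leads to a closed-form estimate and to algorithms, for which we prove matching lower bounds.

Several of our tools come from other fields. Networks of this kind occur in discrete choice theory (Daly and Bierlaire, 2006), and their convexity in logarithmic coordinates underlies geometric programming (Boyd et al., 2007). Our formula is a Mellin–Barnes integral; such representations are well established for integrals of powers of polynomials (Berkesch et al., 2014). The closest precedent for our estimate is due to Barvinok and Rudelson (2021). They approximate the volume of a polytope $\{x\ge0:Ax=b\}$, up to a factor exponential in the number of equations, through the value of a log-concave density at its mean. We use the same principle with a different density, together with the slicing theorem of Klartag and Lehec (2025). Treewidth is known to govern inference in discrete graphical models (Chandrasekaran et al., 2008), but those lower bounds allow arbitrary potentials, whereas ours must be built from norms. For this we combine the grid encoding of cliques (see Cygan et al., 2015, Chapter 14) with the use of high moments over a simplex by Baldoni et al. (2011).

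Section 2 introduces networks, flows and a coordinate transformation with unit Jacobian. Section 3 contains the volume formula and the estimate. Section 4 treats computation and sampling, and Section 5 gives the lower bounds. The longer proofs are collected in the appendices.

## 2. $L_p$-Network Functions, Flows and Coordinate Transformation

A simple function with overlapping groups is
$$f(x)=\sqrt{x_1^2+x_2^2}+\sqrt{x_2^2+x_3^2}.\tag{1}$$
It is an $L_1$-norm of two $L_2$-norms that share the leaf $x_2$, so its graph contains one undirected cycle.

**Definition 1 ($L_p$-network function).** Let $(V,E)$ be a finite directed acyclic graph with $m\ge1$ edges, parallel edges being allowed. Suppose that exactly one node, the root $\emptyset$, has no incoming edge. The nodes without outgoing edges are the leaves $1,\dots,n$, and all others are inner nodes. Given exponents $p_I\in(0,\infty)$ at the inner nodes and weights $w_e>0$ on the edges, set
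$$v_i=|x_i|,\qquad v_I=\Big(\sum_{e=(I,J)}(w_ev_J)^{p_I}\Big)^{1/p_I},\qquad f(x)=v_\emptyset .$$

Such an $f$ is continuous, homogeneous of degree one and positive away from the origin. It need not be convex. Trees with unit weights give the $L_p$-nested functions.

Assign a positive integer *demand* $d_i$ to each leaf and put $D=\sum_i d_i$. Unless other demands are mentioned, all $d_i=1$. A *flow* is a vector $s\in\mathbb C^E$ whose inflow at leaf $i$ is $d_i$ and whose inflow and outflow agree at every inner node other than the root. It is *positive* if all $s_e>0$. A *circulation* is a vector whose inflow and outflow agree at every node.

There is always a flow with all $s_e\ge1/m$. To construct it, send $1/m$ along a root-to-leaf path through each edge, and then meet the remaining demands along arbitrary paths. Every positive flow decomposes into such paths, so at most $D$ units pass through any node.

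Fix a spanning tree of the underlying undirected graph, and call the other $c=m-|V|+1$ edges *chords*. Each chord closes one cycle with the tree. Let $B\in\{0,\pm1\}^{m\times c}$ have as its $j$th column the circulation around the $j$th such cycle, with value $1$ on the chord. Then $Bz$ is the unique circulation with chord values $z$.

| Symbol | Meaning |
|---|---|
| $\mathcal I$ | set of inner nodes |
| $E_I$, $\ell_I$ | edges leaving $I$, and their number |
| $s_I$ | outflow $\sum_{e\in E_I}s_e$ |
| $s^\circ$ | the $c$ chord values of $s$ |
| $f_y$ | $f$ with the weight of chord $j$ multiplied by $e^{y_j}$ |
| $\mathcal V_f(R)$ | volume of $\{f\le R\}$ |
| $\mathcal S_f(R)$ | $\frac{d}{dR}\mathcal V_f(R)$, the surface in the sense of Sinz and Bethge |

*Table 1: Notation for $L_p$-networks.*

We will compute all the moments
$$A_f(d)=D\int_{x>0,\ f(x)\le1}\prod_i x_i^{d_i-1}\,dx=\int_{\mathbb R^{n-1}}e^{\langle d,\xi\rangle}f(e^\xi)^{-D}\,d\xi .\tag{2}$$
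Here $\xi_n=0$, and the second form follows by substituting $x=re^\xi$ and integrating over $r$. In particular,
$$\mathcal S_f(1)=n\mathcal V_f(1)=2^nA_f(1,\dots,1).$$
If every $\log w_e$ changes by at most $\varepsilon$, then $\log f$ changes by at most $m\varepsilon$. The perturbed function $\tilde f$ therefore satisfies
$$|\log A_{\tilde f}(d)-\log A_f(d)|\le mD\varepsilon .\tag{3}$$

On a tree, the integral (2) factorizes because the directions at different inner nodes can be chosen freely. On a network, each cycle imposes a constraint on these directions. We lift the constraints by treating the chord weights as additional coordinates.

**Definition 2 (Edge coordinates).** For $(\xi,y)\in\mathbb R^{n-1}\times\mathbb R^c$, let $v$ be the node values of $f_y$ at $x=e^\xi$, and put $y_e=0$ on tree edges. Choose a reference edge $e(I)\in E_I$ for each inner node. For $e=(I,J)$ define
$$u_e=\frac{w_ee^{y_e}v_J}{v_I},\qquad \eta_e=\log\frac{u_e}{u_{e(I)}}\quad(e\ne e(I)).$$

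Thus $\sum_{e\in E_I}u_e^{p_I}=1$, and $\eta$ has $m-|\mathcal I|=n-1+c$ components.

**Lemma 1 (Unit Jacobian).** *The map $(\xi,y)\mapsto\eta$ is a diffeomorphism of $\mathbb R^{n-1+c}$ onto itself with Jacobian determinant $\pm1$.*

*Proof.* See Appendix A. ∎

**Example 1.** In (1), let the chord be the edge from the second group to $x_2$. With suitable reference edges,
$$\eta_1=\xi_1-\xi_2,\qquad\eta_2=\xi_2+y,\qquad \eta_3=\xi_2+\tfrac12\log\frac{1+e^{2\eta_1}}{1+e^{2\eta_2}} .$$
The passage to $(\eta_1,\eta_2,\xi_2)$ is linear with determinant $\pm1$, and replacing $\xi_2$ by $\eta_3$ is a shear.

For a flow with positive real parts, define
$$\Phi(s)=\prod_{e\in E}w_e^{-s_e}\ \prod_{I\in\mathcal I}\frac{\prod_{e\in E_I}\Gamma(s_e/p_I)}{p_I^{\ell_I-1}\,\Gamma(s_I/p_I)} .\tag{4}$$

**Lemma 2 (Transform in the chord weights).** *For every flow $s$ with positive real parts,*
$$\int_{\mathbb R^c}A_{f_y}(d)\,e^{\langle s^\circ,y\rangle}\,dy=\Phi(s),$$
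*and the integral converges absolutely.*

*Proof.* In $\prod_eu_e^{s_e}$, the exponent of a node value is its inflow minus its outflow. Hence
$$\prod_e u_e^{s_e}=\Big(\prod_ew_e^{s_e}\Big)e^{\langle s^\circ,y\rangle}e^{\langle d,\xi\rangle}f_y(e^\xi)^{-D}.$$
By (2) and Lemma 1, the integral equals $\prod_e w_e^{-s_e}\int\prod_eu_e^{s_e}\,d\eta$. This factorizes over the inner nodes. At node $I$, put $a_e=e^{p_I\eta_e}$ and $a_{e(I)}=1$, so that $u_e^{p_I}=a_e/\sum_{e'\in E_I}a_{e'}$. The factor of $I$ is Dirichlet's integral
$$\int\frac{\prod_{e\in E_I}a_e^{s_e/p_I}}{(\sum_{e\in E_I}a_e)^{s_I/p_I}}\prod_{e\in E_I\setminus\{e(I)\}}\frac{da_e}{p_Ia_e}=\frac{\prod_{e\in E_I}\Gamma(s_e/p_I)}{p_I^{\ell_I-1}\Gamma(s_I/p_I)} .$$
The same calculation for $\operatorname{Re}s$ proves absolute convergence. ∎

## 3. $L_p$-Network Symmetric Distributions and Their Normalization

Fourier inversion of Lemma 2 at $y=0$ gives our main result.

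**Proposition 1 (Volume and surface of the $L_p$-network sphere).** *Let $f$ be an $L_p$-network function. For all demands $d$ and every positive flow $s$,*
$$A_f(d)=\frac1{(2\pi)^c}\int_{\mathbb R^c}\Phi(s+\mathrm iBt)\,dt,$$
*and the integrand decays exponentially. In particular, for unit demands,*
$$\mathcal S_f(R)=\frac{2^nR^{n-1}}{(2\pi)^c}\int_{\mathbb R^c}\Phi(s+\mathrm iBt)\,dt,\qquad \mathcal V_f(R)=\frac Rn\,\mathcal S_f(R).\tag{5}$$
*For $c=0$ the integral is read as $\Phi(s)$.*

*Proof.* See Appendix B. ∎

On a tree, the only flow assigns to each edge the number of leaves below it. With unit weights, (5) is then exactly the formula of Sinz and Bethge.

**Corollary 1 ($L_p$-network symmetric distribution).** *For every density $\varrho$ on $(0,\infty)$,*
$$\rho(x)=\frac{(2\pi)^c\,\varrho(f(x))}{2^nf(x)^{n-1}\int_{\mathbb R^c}\Phi(s+\mathrm iBt)\,dt}$$
*is a probability density on $\mathbb R^n$ under which $f(x)$ has density $\varrho$.*

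*Proof.* The image of Lebesgue measure under $f$ is $\mathcal S_f(r)\,dr$. ∎

**Example 2.** Split $x$ into nonempty blocks $x^{(1)},x^{(2)},x^{(3)}$ of sizes $n_1,n_2,n_3$, and let
$$f(x)=\|(x^{(1)},x^{(2)})\|_2+\|(x^{(2)},x^{(3)})\|_2 .$$
With one $L_2$-node for each block we have $c=1$, whatever the block sizes. The shared block receives $z=n_2/2+\mathrm it$ from one group and $\bar z$ from the other. After applying the duplication formula for $\Gamma$, (5) reads
$$\mathcal S_f(1)=\frac{2^{n-2}\pi^{n/2-2}}{\Gamma(n)\Gamma(\frac{n_2}2)}\int_{\mathbb R}\Gamma\big(\tfrac z2\big)\Gamma\big(\tfrac{\bar z}2\big)\Gamma\big(\tfrac{n_1+1+z}2\big)\Gamma\big(\tfrac{n_3+1+\bar z}2\big)\,dt .$$
Barnes' first lemma evaluates the integral and gives
$$\mathcal V_f(1)=\pi^{\frac{n-1}2}\,\frac{\Gamma(\frac{n_1+n_2+1}2)\,\Gamma(\frac{n_2+n_3+1}2)}{\Gamma(\frac{n+1}2)\,\Gamma(\frac{n+n_2}2+1)} .$$
For the function (1), this is $\pi^2/8$.

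Even when the integral cannot be evaluated, one flow accounts for it up to a bounded factor per cycle. Let $\Psi'$ denote the trigamma function. The Hessian of $z\mapsto\log\Phi(s+Bz)$ at $z=0$ is $H(s)=B^\top\Lambda B$, where $\Lambda$ is block diagonal with blocks
$$\Lambda_I=p_I^{-2}\Big(\operatorname{diag}\big(\Psi'(s_e/p_I)\big)_{e\in E_I}-\Psi'(s_I/p_I)\,\mathbf 1\mathbf 1^\top\Big).$$

**Proposition 2 (Closed-form estimate).** *On the positive flows, $\log\Phi$ is strictly convex and has a unique minimizer $s^*$. There is an absolute constant $L$ such that every $L_p$-network function satisfies*
$$(2\pi e)^{-c/2}\ \le\ \frac{\mathcal S_f(1)}{2^n\,\Phi(s^*)\,\det H(s^*)^{-1/2}}\ \le\ L^c .\tag{6}$$

*Proof.* See Appendix C. ∎

For trees, (6) is an identity. For $c=o(n)$ it determines $\mathcal V_f(1)^{1/n}$ up to a factor $1+o(1)$. The sharp entropy bound announced by OpenAI (2026) gives $L=1$, as explained in Appendix C. None of our propositions depends on that preprint.

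**Example 3.** An exponential gap between the two sides of (6) is unavoidable. Join the root to a single leaf by a chain of $c$ double edges, with unit weights and a common exponent $p$. Then $f(x)=2^{c/p}|x|$ and $s_e^*=1/2$. The ratio in (6) is the $c$th power of
$$2^{-1/p}\,\Gamma(\tfrac1p)\,\Gamma(\tfrac1{2p})^{-2}\sqrt{2\Psi'(\tfrac1{2p})}.$$
This number equals $1/2$ at $p=1$ and tends to $1/\sqrt2$ as $p\to\infty$.

## 4. Computation and Sampling

### 4.1 Computing the Normalization Constant

Many penalties have a large number of cycles but are still close to trees in another sense. Let $\tau$ be the treewidth of the underlying undirected graph after the root has been deleted. For a hierarchical norm $\sum_gw_g\|x_g\|_2$, in which any two groups are nested or disjoint, each group norm can be computed from its maximal subgroups and its remaining coordinates. Hence $\tau\le1$, although $c$ can be of order $n$. For windows of $k$ consecutive coordinates, $\tau\le k$.

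From now on, weights and exponents are rational, and $b$ is the number of binary digits requested. The *size* $M\ge2$ is an integer that bounds $m$, $D$, $b$, all $p_I$ and $1/p_I$, and the bit lengths of the weights and exponents.

**Proposition 3 (Normalization for bounded treewidth).** *A deterministic algorithm computes $A_f(d)$, and in particular $\mathcal S_f(1)$, with relative error at most $2^{-b}$ in $M^{O(\tau+1)}$ bit operations.*

*Proof.* See Appendix D. ∎

The algorithm applies the trapezoidal rule to (5). This rule converges exponentially for analytic integrands (Trefethen and Weideman, 2014), and we make the convergence uniform over networks. The quadrature points are indexed by integer circulations. There may be exponentially many of them, but their sum can be formed by dynamic programming because $\Phi$ is a product of local factors.

### 4.2 Exact Sampling

Under the density of Corollary 1, the radius $f(x)$, the signs of the coordinates and the vector of $\xi_i=\log|x_i/x_n|$ are independent. The density of $\xi$ is proportional to the last integrand in (2), with unit demands. We draw its components one after another.

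Given $\xi_1,\dots,\xi_k$, redirect each edge entering a leaf $i\le k$ to leaf $n$ and multiply its weight by $e^{\xi_i}$. Delete the leaves $1,\dots,k$ and give leaf $n$ the demand $k+1$. This defines a network function $f^{(k)}$ with demands $d^{(k)}$ and treewidth at most $\tau+1$. Integrating out $\xi_{k+1},\dots,\xi_{n-1}$ in (2) leaves
$$Z_k=e^{\xi_1+\dots+\xi_k}A_{f^{(k)}}(d^{(k)}).$$
The conditional density of $\xi_{k+1}$ is therefore $Z_{k+1}/Z_k$, which Proposition 3 can evaluate.

**Algorithm 1 (Sampling).** *Input:* $f$ and $\varrho$. *Output:* a draw from $\rho$.

1. Set $\beta=1/(2nM^3)$.
2. For $k=0,\dots,n-2$, let $\mu=\max(0,\xi_1,\dots,\xi_k)$. Propose $\xi_{k+1}$ from the density $\frac\beta2e^{-\beta|\xi_{k+1}-\mu|}$, and accept it with probability $\dfrac{Z_{k+1}/Z_k}{n\,e^{1-\beta|\xi_{k+1}-\mu|}}$. Repeat until a proposal is accepted.
3. Multiply the coordinates of $e^\xi/f(e^\xi)$ by independent uniform signs.
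4. Multiply the result by an independent draw from $\varrho$.

**Proposition 4 (Exact sampling).** *The output of Algorithm 1 has exactly the density $\rho$. Using fair random bits, steps 1–3 deliver their result to $b$ digits in expected time $M^{O(\tau+1)}$.*

*Proof.* See Appendix E. ∎

## 5. Limits of Tractability

The dependence on the treewidth is necessary even for sparse group lasso norms whose groups are pairs,
$$f(x)=a\|x\|_1+\sum_{g=(u,v)}\sqrt{a_g^2x_u^2+b_g^2x_v^2},\tag{7}$$
where a pair may occur several times. Deleting the root of this network leaves the incidence graph of groups and coordinates.

**Proposition 5 (Hardness).** *Consider the problem of computing $\mathcal S_f(1)$ with relative error $2^{-b}$ for norms (7) with a planar incidence graph.*

1. *It has no algorithm with running time $M^{O(1)}$ unless $\mathrm P=\mathrm{NP}$.*
2. *It has no algorithm with running time $T(\tau)M^{o(\tau)}$, for any computable function $T$, unless the Exponential Time Hypothesis fails.*

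*Proof.* See Appendix F. ∎

**Corollary 2 (Dichotomy).** *Assume $\mathrm P\ne\mathrm{NP}$, and let $\mathcal G$ be a minor-closed class of graphs. The networks whose graph, with the root deleted, lies in $\mathcal G$ can be normalized in time $M^{O(1)}$ if and only if $\mathcal G$ has bounded treewidth.*

*Proof.* Sufficiency is Proposition 3. A minor-closed class of unbounded treewidth contains every planar graph (Robertson and Seymour, 1986), so Proposition 5 gives necessity. ∎

## 6. Conclusion

The volume formula for $L_p$-nested functions is the zero-dimensional case of an integral over flows that holds for every acyclic network of $L_p$-norms. This integral normalizes mixed-norm priors with arbitrary overlaps. It also yields an estimate whose error depends only on the number of cycles, and polynomial algorithms for normalization and sampling at bounded treewidth. The lower bounds show that, among minor-closed classes, bounded treewidth is exactly the condition for efficient high-precision normalization.

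We have not optimized the degrees of the polynomials, and the running times are polynomial in the exponents $p_I$ themselves rather than in their logarithms. On trees, the linear-time sampler of Sinz and Bethge remains preferable.

## Appendix A. The Jacobian of the Edge Coordinates

*Proof of Lemma 1.* Introduce a free real variable $\zeta_I$ for each inner node, and write $\zeta_i=\xi_i$ at the leaves. For $e=(I,J)$ define
$$\lambda_e=\log w_e+y_e+\zeta_J-\zeta_I,\qquad F_I=\frac1{p_I}\log\sum_{e\in E_I}e^{p_I\lambda_e},\qquad\eta_e=\lambda_e-\lambda_{e(I)} .$$
Each of the following three maps is a diffeomorphism of $\mathbb R^m$ onto itself with determinant $\pm1$.

(a) The affine map $(\xi,y,\zeta_{\mathcal I})\mapsto\lambda$. Traverse the spanning tree starting from leaf $n$, where $\zeta_n=0$. Each tree edge introduces one new node variable with coefficient $\pm1$. Each chord then introduces its own $y_e$. The matrix is therefore triangular.

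(b) The map $(\xi,y,\zeta_{\mathcal I})\mapsto(\xi,y,F)$. Here $F_I$ equals $-\zeta_I$ plus a smooth function of $y$ and of the variables at the children of $I$. The map is triangular because the network is acyclic.

(c) The map $\lambda\mapsto(\eta,F)$. Here $F_I$ equals $\lambda_{e(I)}$ plus a smooth function of $\eta$.

Composing the inverse of (b) with (a) and (c) gives a diffeomorphism $(\xi,y,F)\mapsto(\eta,F)$ with determinant $\pm1$. It fixes $F$, so its Jacobian is block triangular with an identity block. Its restriction to $F=0$ is thus a diffeomorphism with determinant $\pm1$.

Finally, $F=0$ holds exactly when $\zeta_I=\log v_I$ for all $I$. In that case $\lambda_e=\log u_e$, so the restriction is the map of Definition 2. ∎

## Appendix B. The Volume Formula

Throughout, $C$ denotes absolute constants whose value may change from line to line. The Gamma functions in the denominator of (4) can cancel the decay of those in the numerator at individual nodes. The next lemma shows that acyclicity prevents this from happening at all nodes at once.

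**Lemma 3 (Decay).** *Let $M\ge2$ bound $m$, $D$ and all $p_I$, $1/p_I$ and $|\log w_e|$. Let $s$ be a positive flow with all $s_e\ge1/(2M)$. Then every real circulation $\sigma$ satisfies*
$$|\Phi(s+\mathrm i\sigma)|\le\exp\big(CM^4-\|\sigma\|_\infty/M\big).$$

*Proof.* Decompose $\sigma=\sum_\alpha r_\alpha\chi_\alpha$, where $r_\alpha>0$ and each $\chi_\alpha$ is a unit circulation around a simple undirected cycle whose nonzero entries have the same signs as those of $\sigma$. This is the usual cycle decomposition, applied after reversing the edges with $\sigma_e<0$.

Assign each cycle to its earliest node $I$ in a topological order. Both edges of the cycle at $I$ leave $I$, so $\chi_\alpha$ has opposite signs on them. Hence the positive part and the negative part of $(\sigma_e)_{e\in E_I}$ each sum to at least the total of the $r_\alpha$ assigned to $I$. It follows that
$$\sum_{I\in\mathcal I}\Big(\sum_{e\in E_I}|\sigma_e|-|\sigma_I|\Big)\ge2\sum_\alpha r_\alpha\ge2\|\sigma\|_\infty .\tag{8}$$

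For $z=a+\mathrm i\theta$ with $a\ge1$, Stirling's formula gives
$$\log|\Gamma(z)|=(a-\tfrac12)\log|z|-\theta\arg z-a+O(1).$$
Moreover, $0\le\frac\pi2|\theta|-\theta\arg z\le a$. Using $\Gamma(z)=\Gamma(z+1)/z$ when $a<1$, we obtain
$$\Big|\log|\Gamma(a+\mathrm i\theta)|+\tfrac\pi2|\theta|\Big|\le CM^2\log\big(M(2+|\theta|)\big)\qquad\text{for }\tfrac1{2M^2}\le a\le M^2.\tag{9}$$

There are at most $2M$ Gamma functions in (4). Their arguments have real parts in this range and imaginary parts of modulus at most $M^2\|\sigma\|_\infty$. The remaining factors contribute at most $e^{CM^3}$. By (8) and (9),
$$\log|\Phi(s+\mathrm i\sigma)|\le CM^3\log\big(M(2+\|\sigma\|_\infty)\big)-\pi\|\sigma\|_\infty/M .$$
The first term is at most $CM^4+\|\sigma\|_\infty/M$, which proves the lemma. ∎

*Proof of Proposition 1.* Let
$$g_s(y)=A_{f_y}(d)\,e^{\langle s^\circ,y\rangle}.$$
This function is continuous by (3). By Lemma 2 it is integrable, and
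$$\int g_s(y)e^{\mathrm i\langle t,y\rangle}dy=\Phi(s+\mathrm iBt).$$
Lemma 3 applies to $s$ once $M$ is large enough, and $\|Bt\|_\infty\ge\|t\|_\infty$. The Fourier transform therefore decays exponentially, and the inversion formula holds at every point. At $y=0$ it is the assertion. ∎

## Appendix C. The Closed-Form Estimate

We use the following form of the slicing theorem (Klartag and Lehec, 2025, inequalities (5) and (6)). There is an absolute constant $L$ such that every log-concave density $\varphi$ on $\mathbb R^c$ with mean zero and covariance $H$ satisfies
$$(2\pi e)^{-c/2}\le\varphi(0)\sqrt{\det H}\le L^c.\tag{10}$$
The entropy of such a density is at most $c-\log\varphi(0)$ (inequality (4) of the same paper). The lower bound $c+\frac12\log\det H$ on the entropy, stated by OpenAI (2026), therefore gives $L=1$.

*Proof of Proposition 2.* We may assume $c\ge1$. For every $p>0$, the function $a\mapsto p^{-1}\log\sum_je^{pa_j}$ is convex and nondecreasing in each variable. By induction from the leaves, $\log f_y(e^\xi)$ is jointly convex in $(\xi,y)$. Marginals of log-concave functions are log-concave (Prékopa, 1973). By (2) and Lemma 2, $\varphi_s=g_s/\Phi(s)$ is thus a log-concave probability density for every positive flow $s$.

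By Lemma 2, its cumulant generating function near zero is $z\mapsto\log\Phi(s+Bz)-\log\Phi(s)$. Its mean is the gradient of this function at zero, and its covariance is $H(s)$. The covariance of a density is positive definite, so $\log\Phi$ is strictly convex on the positive flows.

These flows form a bounded convex set that is open in the affine space of real flows. We show that $\Phi$ tends to infinity at its boundary. The factor of node $I$ in (4) equals
$$\frac{s_I}{\prod_{e\in E_I}s_e}\cdot\frac{\prod_{e\in E_I}\Gamma(1+s_e/p_I)}{\Gamma(1+s_I/p_I)} .$$
The first quotient is at least $D^{1-\ell_I}$. The second quotient and the weight factors are bounded away from zero.

A boundary flow vanishes on some edge. Take a path from the root through that edge, and let $(I,J)$ be the first edge of the path on which the flow vanishes. The boundary flow has positive outflow at $I$, so the first quotient at $I$ diverges as we approach it.

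Hence there is a unique minimizer $s^*$, and it is a positive flow. The density $\varphi_{s^*}$ has mean zero and satisfies $\varphi_{s^*}(0)=2^{-n}\mathcal S_f(1)/\Phi(s^*)$. Now (10) gives (6). ∎

## Appendix D. Computing the Normalization Constant

*Proof of Proposition 3.* A node value is at most $e^MM^M$ times the largest value of its children, and at least $e^{-M}$ times that value. Paths have at most $M$ edges, so
$$e^{-M^3}\|x\|_\infty\le f(x)\le e^{M^3}\|x\|_\infty .\tag{11}$$
In particular, (2) gives $A_f(d)\ge e^{-CM^4}$. Let $s$ be the rational flow with $s_e\ge1/m$ constructed in Section 2.

*Discretization.* Let $z$ be a coordinate vector of $\mathbb R^c$ multiplied by $\pm1/(2M)$. Lemma 3 applies to $s+Bz$. Since $\int e^{-\|t\|_\infty/M}dt=c!\,(2M)^c$, Fourier inversion gives $g_s(y)e^{\langle z,y\rangle}\le e^{CM^4}$. Choosing the best $z$, we find
$$g_s(y)\le\exp\big(CM^4-\|y\|_\infty/(2M)\big).$$
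Both $g_s$ and its transform are continuous and decay exponentially. For $h>0$, Poisson summation therefore gives
$$\sum_{k\in\mathbb Z^c}g_s(2\pi k/h)=\Big(\frac h{2\pi}\Big)^c\sum_j\Phi(s+\mathrm ihj),\tag{12}$$
where $j$ runs over all integer circulations.

The term $k=0$ is $A_f(d)$. Take $h=1/(C_1M^5)$ and $R=C_1^2M^{10}$, where $C_1$ is a positive integer. The other terms on the left of (12) add up to at most
$$\sum_{r\ge1}(2r+1)^M\exp\big(CM^4-\pi C_1M^4r\big).$$
By Lemma 3, the terms on the right with $\|j\|_\infty>R$ contribute at most
$$\sum_{r>R}(2r+1)^M\exp\big(CM^4-r/(C_1M^6)\big).$$
If $C_1$ is a sufficiently large absolute constant, both bounds are below $e^{-C_1M^4/2}\le2^{-b-2}A_f(d)$. It remains to sum over $\|j\|_\infty\le R$.

*Summation.* Each summand is a product of one factor per edge, depending on $j_e$, and one factor per inner node, depending on the outflow $j_I$.

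A nice tree decomposition of the whole graph, of width $O(\tau+1)$ and with each edge introduced once, can be found in time $2^{O(\tau)}M^{O(1)}$ (Cygan et al., 2015, Chapter 7). For each bag we keep a table indexed by the inflow and the outflow that each of its vertices has accumulated on the edges introduced so far. These are integers in $[-mR,mR]$. An entry is the sum of the products of factors over all partial assignments with those totals. The tables are updated as follows.

- A newly introduced vertex has both totals equal to zero.
- When an edge $e$ is introduced, we sum over $j_e\in[-R,R]$, multiply by the edge factor and update the totals at its ends.
- At a join, we convolve the two tables.
- When a vertex is forgotten, we sum over the entries in which its two totals agree, multiplying by the node factor if it is an inner node.

The final entry is the required sum. The computation takes $M^{O(\tau+1)}$ arithmetic operations.

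*Precision.* There are at most $(2R+1)^m$ summands, each with at most $2m$ factors. By (9), every factor has modulus at most $\exp(M^{O(1)})$. Rounding the factors and the prefactor in (12) to $M^{O(1)}$ binary places therefore suffices to keep the additional error below $2^{-b-2}A_f(d)$. The Gamma values have arguments of modulus $M^{O(1)}$ and can be computed to this precision in polynomial time from Stirling's series (Brent and Zimmermann, 2010, Chapter 4). The tables are then computed exactly, with numbers of $M^{O(1)}$ bits. ∎

## Appendix E. The Sampling Algorithm

*Proof of Proposition 4.* Fix $\xi_1,\dots,\xi_k$, and let $\varphi(t)$ be the conditional density $Z_{k+1}/Z_k$ at $\xi_{k+1}=t$. We bound it in two ways.

Since $f$ is monotone on the positive orthant and homogeneous, $\sum_i\xi_i-n\log f(e^\xi)$ is $n$-Lipschitz in each coordinate. Hence $\log\varphi$ is $n$-Lipschitz, and $\int\varphi=1$ forces $\varphi\le n$.

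For the maximum norm in place of $f$, direct integration gives
$$Z_k=\frac n{k+1}\exp\big(\xi_1+\dots+\xi_k-(k+1)\mu\big).$$
The corresponding conditional density is at most $e^{-|t-\mu|}$. By (11), it follows that $\varphi(t)\le e^{2nM^3-|t-\mu|}$.

The geometric mean of the two bounds, with weights $1-\beta$ and $\beta$, gives
$$\varphi(t)\le n\,e^{1-\beta|t-\mu|}.\tag{13}$$
Step 2 is therefore a valid rejection sampler. It needs $2en/\beta=M^{O(1)}$ proposals on average.

To implement it, we generate the digits of all random numbers only when they are needed. An acceptance test compares the acceptance probability with an independent uniform variable. We refine both until their enclosing intervals are disjoint, so the decision is exact. Given the proposals, more than $b'$ digits are needed with probability $O(2^{-b'})$.

By (3) and Proposition 3, computing $b'$ digits costs $(M+b'+\max_i|\xi_i|)^{O(\tau+1)}$. The quantity $\max_i|\xi_i|$ is bounded by the sum of the at most $n$ increments $|\xi_{k+1}-\mu|$ made so far. Proposed increments have exponential tails on the scale $M^{O(1)}$, and by (13) so do accepted ones. Since $\tau\le M$, their moments of order $O(\tau+1)$ are $M^{O(\tau+1)}$. This bounds the expected cost of step 2. Step 3 only requires evaluating elementary functions to polynomial precision. ∎

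## Appendix F. Hardness

*Proof of Proposition 5.* We reduce from the problem of deciding whether a simple graph on $\{0,\dots,N-1\}$ has a clique of size $k$. This problem is NP-complete. Under the Exponential Time Hypothesis it has no algorithm with running time $T(k)N^{o(k)}$ for computable $T$ (Chen et al., 2006). We may assume that the graph has an edge, that $2\le k<N$, and that $N$ exceeds a large absolute constant. Below, "polynomial" means $N^{O(1)}$ with an exponent independent of $k$.

*Step 1: a planar labelling problem.* Take the $n=(k+1)^2\le N^2$ points $(i,j)$ with $0\le i,j\le k$. Join them by the following arcs, each with a set $S_e$ of allowed labels. Here $a$ and $a'$ range over $\{0,\dots,N-1\}$.

- A horizontal arc $(i-1,j)\to(i,j)$ allows all labels $a$.
- A vertical arc $(i,j-1)\to(i,j)$ allows all labels $Na'$.
- A diagonal arc $(i-1,j-1)\to(i,j)$ allows the labels $a+Na'$, where $a=a'$ if $i=j$, and $a$ is adjacent to $a'$ if $i\ne j$.

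Call an allowed labelling *consistent* if, in every triangle, the diagonal label is the sum of the other two. By uniqueness of base-$N$ digits, opposite sides of each square then carry equal labels. The horizontal labels thus have the form $a_i$ and the vertical labels the form $Na_j'$. The diagonals force $a_i=a_i'$ and make $a_1,\dots,a_k$ a clique.

Conversely, a clique $a_1,\dots,a_k$ gives a consistent labelling, namely the differences of the heights
$$\omega(i,j)=a_1+\dots+a_i+N(a_1+\dots+a_j).$$

*Step 2: a homogeneous penalty.* Put $\lambda=1+N^{-3}$, $\gamma=N^{-7}$ and $\vartheta_h=\lambda^h/(1+\lambda^h)$. Attach a coordinate $x_u$ to each grid point $u$. For an arc $e=(u,v)$, let $r_e=\sqrt{x_u^2+x_v^2}$ and $\theta_e=x_v^2/r_e^2$. Define
$$Q(x)=\sum_er_e\min_{h\in S_e}|\theta_e-\vartheta_h|,$$
where terms with $r_e=0$ are zero.

Each term is $2$-Lipschitz, and each grid point lies on at most six arcs. Hence $Q$ is $12$-Lipschitz for the $L_1$-norm, and $0\le Q\le6$ on the simplex $\Delta=\{x\ge0:\|x\|_1=1\}$. If there is a clique, $Q$ vanishes at the point $x^*\in\Delta$ with $x^*_u\propto\lambda^{\omega(u)/2}$.

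We claim that $Q\ge\gamma$ on $\Delta$ if there is no clique. Suppose that $Q(x)<\gamma$. If an arc $e=(u,v)$ has an end whose coordinate is at least $1/(10n)$, then $|\theta_e-\vartheta_h|\le10N^{-5}$ for some $h\in S_e$. Since $0\le h\log\lambda\le1/N$, both numbers are close to $1/2$, where $\log\frac\theta{1-\theta}$ is $5$-Lipschitz. Both coordinates are therefore positive, and
$$\big|\log(x_v^2/x_u^2)-h\log\lambda\big|\le50N^{-5},\qquad|\log(x_v/x_u)|\le1/N .\tag{14}$$

The largest coordinate is at least $1/n$, and every grid point is within $2k<2N$ steps of it. By induction along such a path, all coordinates are at least $e^{-2}/n>1/(10n)$. Every arc thus receives an allowed label satisfying (14). In a triangle, the diagonal label differs from the sum of the other two by at most $150N^{-5}/\log\lambda<1$. The labelling is consistent, so there is a clique. This proves the claim.

*Step 3: approximation by a difference of norms.* The Bernstein polynomial of degree $q$ approximates a $1$-Lipschitz function on $[0,1]$ within $1/(2\sqrt q)$. Replace each function $\theta\mapsto\min_h|\theta-\vartheta_h|$ by its Bernstein polynomial of degree $q=N^{15}$. This changes $Q$ by at most $\gamma/8$ on $\Delta$. The result is a combination of the functions $r_e\theta_e^l$, $0\le l\le q$, with rational coefficients of polynomial bit length.

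Let $\chi(t)=\sqrt{x_u^2+tx_v^2}$ and $c_l=\prod_{i=0}^{l-1}(\frac12-i)\ne0$. Then
$$\chi^{(l)}(1)=c_l\,r_e\theta_e^l,\qquad|\chi^{(l+1)}(t)|\le|c_{l+1}|\,r_e\quad(t\ge1).$$
The $l$th forward difference quotient of $\chi$ at $1$ with step $\delta$ therefore differs from $c_lr_e\theta_e^l$ by at most $l\delta|c_{l+1}|r_e$. Choose $\delta=2^{-N^{C}}$ with $C$ large enough. In polynomial time we obtain rationals $a_{e,l}$ such that
$$\tilde Q(x)=\sum_{e=(u,v)}\sum_{l=0}^qa_{e,l}\sqrt{x_u^2+(1+l\delta)x_v^2}$$
satisfies $|\tilde Q-Q|\le\gamma/4$ on $\Delta$.

*Step 4: a moment that detects the clique.* The function $P(x)=\|x\|_1-\tilde Q(x)/8$ is positive on $\Delta$. Let $U$ be uniform on $\Delta$, and put
$$\kappa=N^{10},\qquad t_0=(1-3\gamma/32)^\kappa\ge e^{-N^3}.$$
If there is no clique, then $P\le1-3\gamma/32$ on $\Delta$, so $\mathbb EP(U)^\kappa\le t_0$.

If there is a clique, let $\varepsilon=\gamma/96$. On the set $(1-\varepsilon)x^*+\varepsilon\Delta$ we have $Q\le\gamma/4$ and hence $P\ge1-\gamma/16$. This set has probability $\varepsilon^{n-1}$, so
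$$\mathbb EP(U)^\kappa\ge\varepsilon^{N^2}e^{\kappa\gamma/32}\,t_0\ge4t_0 .$$
It therefore suffices to compute $\mathbb EP(U)^\kappa$ with additive error $e^{-N^3}$.

*Step 5: moments from volumes.* Separate the terms of $P$ by the signs of their coefficients, writing $P=P_+-P_-$. For $\alpha,\beta\ge0$, the function
$$f_{\alpha,\beta}=\|\cdot\|_1+\alpha P_++\beta P_-$$
has the form (7). Polar integration with respect to the $L_1$-norm gives
$$F(\alpha,\beta):=\frac{n!}{2^n}\mathcal V_{f_{\alpha,\beta}}(1)=\mathbb E\big(1+\alpha P_+(U)+\beta P_-(U)\big)^{-n}.$$
For $i+j=\kappa$ we have
$$\partial_\alpha^i\partial_\beta^jF(0,0)=(-1)^\kappa\,n(n+1)\cdots(n+\kappa-1)\;\mathbb EP_+(U)^iP_-(U)^j .$$
These mixed moments determine $\mathbb EP(U)^\kappa$ by the binomial theorem.

On $\alpha,\beta\ge0$, all derivatives of $F$ of order $\kappa+1$ are bounded by $2^{N^{O(1)}}$. Forward differences with a sufficiently small step $2^{-N^{O(1)}}$ thus give the derivatives of order $\kappa$ to the required accuracy. They use at most $(\kappa+1)^2$ values of $F\le1$, each to polynomially many digits. By (3), the weights may first be rounded to rationals of polynomial bit length. The clique problem is therefore decided by polynomially many normalization problems of size $M=N^{O(1)}$.

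Their incidence graphs are subgraphs of the triangulated grid with each arc replaced by $q+1$ paths of length two, so they are planar. When the grid is listed row by row, the ends of each arc are at most $k+2$ positions apart. Its treewidth is thus at most $k+2$, and the replacement preserves this bound. Both assertions follow. ∎

## References

V. Baldoni, N. Berline, J. A. De Loera, M. Köppe and M. Vergne. How to integrate a polynomial over a simplex. *Mathematics of Computation* 80, 2011.

A. Barvinok and M. Rudelson. A quick estimate for the volume of a polyhedron. arXiv:2112.06322, 2021.

C. Berkesch, J. Forsgård and M. Passare. Euler–Mellin integrals and $A$-hypergeometric functions. *Michigan Mathematical Journal* 63, 2014.

S. Boyd, S.-J. Kim, L. Vandenberghe and A. Hassibi. A tutorial on geometric programming. *Optimization and Engineering* 8, 2007.

R. P. Brent and P. Zimmermann. *Modern Computer Arithmetic*. Cambridge University Press, 2010.

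V. Chandrasekaran, N. Srebro and P. Harsha. Complexity of inference in graphical models. *Uncertainty in Artificial Intelligence*, 2008. arXiv:1206.3240.

J. Chen, X. Huang, I. A. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72, 2006.

M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

A. Daly and M. Bierlaire. A general and operational representation of generalised extreme value models. *Transportation Research Part B* 40, 2006.

A. Doležalová and J. Vybíral. On the volume of unit balls of finite-dimensional Lorentz spaces. *Journal of Approximation Theory* 255, 2020. arXiv:1906.04997.

M. Dyer, A. Frieze and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM* 38, 1991.

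C. Fernández, J. Osiewalski and M. F. J. Steel. Modeling and inference with $\nu$-spherical distributions. *Journal of the American Statistical Association* 90, 1995.

A. K. Gupta and D. Song. $L_p$-norm spherical distribution. *Journal of Statistical Planning and Inference* 60, 1997.

R. Jenatton, J.-Y. Audibert and F. Bach. Structured variable selection with sparsity-inducing norms. *Journal of Machine Learning Research* 12, 2011.

Z. Kabluchko, A. Marynych and J. Prochno. Intrinsic volumes of $\ell_p$-balls and a continuum of Maxwell–Poincaré–Borel laws for their curvature measures. arXiv:2605.11995, 2026.

H. Kamiya, A. Takemura and S. Kuriki. Star-shaped distributions and their generalizations. *Journal of Statistical Planning and Inference* 138, 2008. arXiv:math/0605600.

H. Kempka and J. Vybíral. Volumes of unit balls of mixed sequence spaces. *Mathematische Nachrichten* 290, 2017. arXiv:1505.05867.

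B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis* 35, 2025. Numbering as in arXiv:2412.15044.

J. P. Nolan. Models for generalized spherical and related distributions. arXiv:1510.06772; journal version 2016.

OpenAI. A sharp entropy bound and the simplex inequality for isotropic constants. Preprint, github.com/openai/math, 2026.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* 34, 1973.

N. Robertson and P. D. Seymour. Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B* 41, 1986.

F. Sinz and M. Bethge. $L_p$-nested symmetric distributions. arXiv:1008.0740, 2010.

L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review* 56, 2014.

P. Zhao, G. Rocha and B. Yu. The composite absolute penalties family for grouped and hierarchical variable selection. *Annals of Statistics* 37, 2009.
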